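# Rigidity of Belief State Simplification for Factored POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

McAllester and Singh's planning guarantee for product-of-marginals simplification assumes that every product belief state on $k$ classes of variables is updated to within $\epsilon$ of a product. We show that such a POMDP lies within $O(k^5|O|\,\epsilon^{1/(k+1)})$ of a model in which simplification is exact, however large the classes are. The exponent $1/(k+1)$ is optimal for every $k$, and a polynomial factor in the number $|O|$ of observations cannot be avoided.

## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) summarizes its past by a belief state, a probability distribution over hidden states. When the state consists of many variables this distribution is too large to store. Boyen and Koller [3] proposed dividing the variables into $k$ classes and replacing the belief state, after each update, by the product of its $k$ marginals.

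McAllester and Singh [10] carried this idea from monitoring to planning. Their drifting theorem needs no mixing and rests on one hypothesis: whenever a simplified belief state is updated, the result is within $\epsilon$ of its own simplification in $\mathcal L_1$-distance. Apart from a sampling term, their planner then has expected loss at most $12\epsilon R_{\max}[(1-\gamma)^{-3}+t(1-\gamma)^{-2}]$ at time $t$, where $\gamma$ is the discount factor and $R_{\max}$ bounds the rewards.

Which POMDPs satisfy this hypothesis? Some satisfy it with $\epsilon=0$, and we call these exact. If a POMDP is within distance $d$ of an exact model, then one can also simplify the *model*, once, and plan in it with exact product belief states. The usual simulation argument [7] bounds the loss by $dR_{\max}/(1-\gamma)^2$. So we are asking how much smaller $\epsilon$ can be than $d$, or how much more can be guaranteed by simplifying belief states than by simplifying the model.

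The gap can be large, because an observation can couple the classes in a chain. Suppose that one class of the new state depends on the first class of the old state, the observation couples each old class to the next, and another new class depends on the last. If all $k+1$ links have strength $\theta$, then the two new classes acquire a correlation of at most $\theta^{k+1}$. An exact model must remove a whole link, at a cost of order $\theta$.

Our main result is that, for a bounded number of observations, this is the worst case up to a factor polynomial in $k$. The difficulty is cancellation. A model can contain many chains, with interactions of every order and of both signs, and for a given belief state their contributions may sum to zero. We prove that they cannot do so, even approximately, for all product belief states at once.

Earlier analyses of simplification mostly go in the other direction. Boyen and Koller [4] give conditions of weak interaction under which the error is small, and Poupart and Boutilier [13] choose a projection according to its effect on value. Pfeffer [11, 12] characterizes the dynamics for which marginals can be propagated exactly and studies an approximate version of that property. It differs from ours, since it allows the joint distribution to be far from a product. The case $\epsilon=0$ of our problem is a nonnegative variant of the classification of linear maps preserving decomposable tensors, which goes back to Marcus and Moyls [9] and Westwick [15]; see also [5]. We claim no novelty for that case. Combined with the Łojasiewicz inequality it gives some Hölder bound for each fixed state space, but the constant and exponent then depend on the state space. We know of no earlier bound that is free of this dependence.

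In summary, we determine the optimal exponent, obtain a constant that is polynomial in $k$ and independent of the number of states, and show that rigidity fails when the observation set is allowed to grow.

## 2 Problem Definition and Notation

The state space is a product $X_1\times\dots\times X_k$ of finite sets, with $k\ge2$. The set $X_i$ consists of the joint values of the variables in class $i$. All norms are $\mathcal L_1$-norms. For a nonnegative vector $m$ on the states, let $|m|$ be its mass and $m^j$ its marginal on class $j$. The simplifier is
$$\mathsf S(m)=|m|^{1-k}\,m^1\otimes\dots\otimes m^k,\qquad \mathsf S(0)=0 .$$

A *step* is a nonnegative matrix $M(x,y)$ indexed by an old state $x$ and a new state $y$. A *model* is a family of steps $M_{a,o}$, one for each action and observation, with $\sum_{o,y}M_{a,o}(x,y)=1$ for all $a$ and $x$. A POMDP is the model $M_{a,o}(x,y)=P(y|a,x)P(o|y)$. From belief state $\phi$, action $a$ produces observation $o$ with probability $|\phi M_{a,o}|$, and the updated belief state is $\mathsf U(\phi,a,o)=\phi M_{a,o}/|\phi M_{a,o}|$.

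The *simplification error* and the *mean simplification error* are
$$\epsilon=\sup_{\phi,a,o}\|\mathsf U(\phi,a,o)-\mathsf S(\mathsf U(\phi,a,o))\|,\qquad
\bar\epsilon=\sup_{\phi,a}\sum_o\|\phi M_{a,o}-\mathsf S(\phi M_{a,o})\| .$$
Here $\phi$ ranges over product belief states, and observations of probability zero are omitted. Thus $\epsilon$ is the least number for which $\mathsf S$ is $\mathcal L_1$-$\epsilon$-approximate in the sense of [10]. The quantity $\bar\epsilon\le\epsilon$ averages the same error over the observation. A model is *exact* if $\epsilon=0$.

The distance between two models with the same states and actions is
$$\max_{a,x}\sum_{o,y}|M_{a,o}(x,y)-M'_{a,o}(x,y)| .$$
An observation missing from one model is given the zero step. We write $d$ for the infimum of the distance from the given model to an exact model, which may have additional observations.

Finally, let $P(o|a,x)=\sum_yM_{a,o}(x,y)$ and
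$$\Lambda=\max_a\sum_o\max_xP(o|a,x).$$
The logarithm of $\Lambda$ is the maximal leakage [6] of one observation. We always have $\Lambda\le|O|$. In a POMDP with $P(o|y)\le\Gamma P(o|y')$ for all $o,y,y'$, we also have $\Lambda\le\Gamma$, whatever the number of observations.

## 3 The Simplified Model

Call a step *decomposable* if there is a partition of $\{1,\dots,k\}$ into possibly empty sets $B_1,\dots,B_k$ such that
$$M(x,y)=\prod_{j=1}^kF_j(x_{B_j},y_j),\qquad F_j\ge0 .$$
In such a step classes may be permuted, merged or restarted, but no old class reaches two new ones. A decomposable step sends product belief states to product vectors. Hence a model whose steps are all decomposable is exact. The partition may depend on the action and the observation.

Given a nonzero step $M$, let $\ell(x)=\sum_yM(x,y)$. Choose an *anchor* $x^*$ maximizing $\ell$, and put $\lambda=\ell(x^*)$. Let $M^j(x,\cdot)$ be the class $j$ marginal of row $x$. Let $x^B$ be the state that agrees with $x$ on $B$ and with $x^*$ elsewhere. For a partition $B_1,\dots,B_k$ we approximate $M$ by
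$$M'(x,y)=\lambda^{1-k}\prod_{j=1}^kM^j(x^{B_j},y_j). \tag{1}$$
Each new class thus reads its own block, with all other old classes frozen at the anchor. The work of section 5 is to show that a good partition exists.

The approximating steps need not have the correct total mass, but this is easily repaired.

**Lemma 1** *If decomposable steps $M'_{a,o}$ satisfy $\sum_{o,y}|M_{a,o}(x,y)-M'_{a,o}(x,y)|\le h$ for all $a$ and $x$, then $d\le4h$.*

**Proof:** For each $a$ and $x$ the total mass of the new steps is between $1-h$ and $1+h$. Divide all of them by $1+h$. This changes them by at most $h$ and leaves a missing mass between $0$ and $2h$. Assign the missing mass to a new observation and a fixed new state. The added step is decomposable with $B_1=\{1,\dots,k\}$. □

## 4 Summary of the Analysis

The first theorem, proved in section 5, bounds the distance to an exact model in terms of the simplification error. Its constants have not been optimized.

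**Theorem 2** *(Rigidity) Let $C_k=2^{17}(k+2)^5$. Every model on $k$ classes satisfies*
$$d\le C_k\,\Lambda\,\epsilon^{1/(k+1)}\qquad\text{and}\qquad \frac{\bar\epsilon}{2k+2}\le d\le C_k\,|O|\,\bar\epsilon^{\,1/(k+1)} .$$
*A model is exact if and only if all of its steps are decomposable.*

For bounded $k$ and $|O|$, the mean simplification error is therefore small exactly when the model is near one with decomposable steps. This holds uniformly in the number of state variables.

The second theorem, proved in section 6, shows that the form of the bound is forced.

**Theorem 3** *(Sharpness)*

*(a) For every $k\ge2$ and $0<\epsilon_0\le1$ there is a POMDP with two observations for which $\epsilon\le\epsilon_0$ and $d\ge\epsilon_0^{1/(k+1)}/48$.*

*(b) For every $k\equiv2\pmod3$ there are POMDPs with arbitrarily large $|O|$ for which $\epsilon\le|O|^{-(k+1)/3}$ and $d\ge\frac1{16(k+1)}$.*

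With two observations, the two theorems determine the worst-case distance up to a factor $O(k^5)$, simultaneously for all $k$ and all error levels $\epsilon_0\le1$. Part (b) shows that, already for two classes, $\epsilon$ can tend to zero while $d$ does not. It also shows that $\Lambda$ cannot be replaced by $\Lambda^c$ with $c<1/3$, even if the constant may depend arbitrarily on $k$.

## 5 Rigidity

We treat one step at a time and give a strength to each interaction within it. The main lemma says that the product of the strengths along any chain joining two new classes is controlled by the simplification error. It follows that the new classes can be separated by removing only weak interactions. A second lemma bounds the cost of removing them.

We use the following elementary fact, proved in the appendix.

**Lemma 4** *If $m,m'$ are nonnegative and $\|m^j-m'^j\|\le h$ for all $j$, then $\|\mathsf S(m)-\mathsf S(m')\|\le(2k+1)h$.*

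From here through lemma 9, $M$ is a step with $\lambda=1$, and $\zeta\ge0$ is a number such that
$$\|\phi M-\mathsf S(\phi M)\|\le\zeta\quad\text{for every product belief state }\phi. \tag{2}$$
We put $N=k+2$.

The step has $2k$ *ports*: the inputs $1,\dots,k$, which are the old classes, and the outputs $1',\dots,k'$, which are the new ones. A *probe* at input $i$ is a probability distribution on $X_i$. A probe at output $j'$ is a function from $X_j$ to $[-1,1]$. The *base probe* $b_v$ is the point mass at $x_i^*$ when $v$ is input $i$, and the constant $1$ when $v$ is an output. Consider the multilinear form
$$T(q)=\sum_{x,y}\prod_iq_i(x_i)\;M(x,y)\;\prod_jq_{j'}(y_j).$$
We have $T(b)=1$, and $|T(q)|\le1$ for every tuple $q$ of probes. Each such tuple defines a polynomial with one variable for each port,
$$Z_q(z)=T\big((b_v+z_v(q_v-b_v))_v\big).$$
This polynomial is multiaffine, meaning that it has degree at most one in each variable, and $Z_q(0)=1$.

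For a set $A$ of ports write $z_A=\prod_{v\in A}z_v$. Let $\kappa_A(q)$ be the coefficient of $z_A$ in the power series $\log Z_q$. It is a linear combination, over partitions of $A$, of products of coefficients of $Z_q$, one for each part. Hence it depends only on the probes in $A$ and is affine in each of them.

An *interaction* is a set of at least two ports containing at most one output. Its *strength* is $s(A)=\max_q|\kappa_A(q)|$.

A *chain* is a sequence of interactions $A_0,\dots,A_r$, together with distinct ports $v_0,\dots,v_{r+1}$, such that:

- $v_t,v_{t+1}\in A_t$ for each $t$;
- $v_0$ and $v_{r+1}$ are outputs, and $A_1,\dots,A_{r-1}$ contain no output;
- each input belongs to at most two of the $A_t$.

Every chain has $1\le r\le k$ and $\sum_t|A_t|\le2k+2$.

To bound the strengths along a chain we need a notion of size for polynomials that is not lost under multiplication. The *Mahler measure* $\mathfrak m(P)$ is the exponential of the mean of $\log|P|$ over the torus on which every variable has modulus one. We set $\mathfrak m(0)=0$. It satisfies $\mathfrak m(PQ)=\mathfrak m(P)\mathfrak m(Q)$, and it is at most the maximum of $|P|$ on the torus.

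**Theorem 5** *(Mahler [8]) If $P$ has degree at most $d_v$ in $z_v$, then the coefficient of $\prod_vz_v^{n_v}$ in $P$ has modulus at most $\mathfrak m(P)\prod_v\binom{d_v}{n_v}$.*

For a multiaffine polynomial $W$ and distinct $u,v$, put
$$\Delta_{uv}=W\,\partial_u\partial_vW-\partial_uW\,\partial_vW=W^2\,\partial_u\partial_v\log W .$$
This polynomial does not involve $z_u$ or $z_v$ and has degree at most two in every other variable. Up to sign it is the Rayleigh difference of $W$, whose vanishing is a known criterion for factorization [14, 1]. The algebraic identity in the next proof is a close relative of a resultant identity that Al Ahmadieh and Vinzant use for determinantal polynomials [1, Theorem 3.1].

**Lemma 6** *If $W$ is multiaffine and $|W|\le K$ on the torus, then for distinct $u,v,w$,*
$$\mathfrak m(\Delta_{uv})\,\mathfrak m(\Delta_{vw})\le4K^2\,\mathfrak m(\Delta_{uw}).$$

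**Proof:** Write $W=W_0+z_vW_1$ and $\Delta_{uw}=D_0+D_1z_v+D_2z_v^2$. If $W_1$ is the zero polynomial then $\Delta_{uv}=0$ and there is nothing to prove. Otherwise fix the other variables so that $W_1\ne0$, and set $z_v=-W_0/W_1$. At this point $W=0$, so
$$\Delta_{uv}\Delta_{vw}=W_1^2\,\partial_uW\,\partial_wW=-W_1^2\Delta_{uw}.$$
The left side does not involve $z_v$. We obtain the polynomial identity
$$\Delta_{uv}\Delta_{vw}=-D_0W_1^2+D_1W_0W_1-D_2W_0^2 .$$

Now fix the other variables on the torus. Since $W_0$ and $W_1$ are Fourier coefficients of $W$ in $z_v$, both have modulus at most $K$. So $|\Delta_{uv}\Delta_{vw}|\le K^2(|D_0|+|D_1|+|D_2|)$. By theorem 5 this is at most $4K^2$ times the Mahler measure of $\Delta_{uw}$ as a polynomial in $z_v$ alone. Take logarithms and average over the other variables. □

Lemma 6 is what excludes cancellation. It resembles the Griffiths inequality for ferromagnets, but it places no condition on signs.

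**Lemma 7** *(Chain Lemma) Every chain satisfies $\prod_{t=0}^rs(A_t)\le(90N)^{2k+2}\zeta$.*

**Proof:** We first find one tuple of probes that serves the whole chain. Begin with a separate maximizing tuple for each $A_t$. Suppose an input belongs to two interactions, and parametrize the segment between its two probes by $[0,1]$. With all other probes fixed, the two values of $\kappa$ are affine functions $f$ and $g$ on this segment, and their current values are $f(0)$ and $g(1)$.

Since $f(0)=2f(\frac12)-f(1)$, the inequality $|f|<|f(0)|/3$ holds at no more than one of the points $0,\frac12,1$. The same is true of $|g|<|g(1)|/3$. So one of the three points is a common probe that reduces the product by a factor of at most $9$. Treating the inputs in turn gives a single tuple $q$ with
$$\prod_ts(A_t)\le9^k\prod_t|\kappa_{A_t}(q)| . \tag{3}$$

In $Z_q$ set to zero the variables of all outputs except $v_0$ and $v_{r+1}$. Call the result $Z$; it has $N$ variables. Put $\tau=1/(5N)$ and $W(z)=Z(\tau z)$. The coefficient of $z_D$ in $Z$ is an alternating sum of $2^{|D|}$ values of $T$ at probes, so it has modulus at most $2^{|D|}$. On the closed unit polydisc we therefore have
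$$|W-1|\le(1+2\tau)^N-1\le e^{2/5}-1<\tfrac12 .$$
By Cauchy's estimate, every Taylor coefficient of $W^{-2}$ has modulus at most $4$.

Let $A=A_t$, $u=v_t$ and $v=v_{t+1}$. Compare the coefficients of $z_{A\setminus\{u,v\}}$ on the two sides of $\partial_u\partial_v\log W=\Delta_{uv}W^{-2}$. By theorem 5,
$$\tau^{|A|}|\kappa_A(q)|\le4\sum_{D\subseteq A\setminus\{u,v\}}2^{|D|}\,\mathfrak m(\Delta_{uv})=\tfrac49\,3^{|A|}\,\mathfrak m(\Delta_{uv}).$$
Multiply these inequalities over $t$ and apply lemma 6, with $K=3/2$, a total of $r$ times. This gives
$$\prod_t|\kappa_{A_t}(q)|\le\left(\tfrac49\right)^{r+1}(15N)^{2k+2}\,9^r\,\mathfrak m(\Delta_{v_0v_{r+1}})\le(30N)^{2k+2}\,\mathfrak m(\Delta_{v_0v_{r+1}}). \tag{4}$$

It remains to bound the last factor. We have $\Delta_{v_0v_{r+1}}(z)=\tau^2E(\tau z)$, where $E$ is the same difference formed from $Z$. The polynomial $E$ involves only the input variables. When these lie in $[0,1]$ they specify a product belief state $\phi$. Put $m=\phi M$, and regard the two output probes as functions $F$ and $G$ of the new state. Then
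$$E=|m|\,\langle m,FG\rangle-\langle m,F\rangle\langle m,G\rangle=|m|\,\langle m-\mathsf S(m),FG\rangle .$$
Since $|m|\le1$, assumption (2) gives $|E|\le\zeta$ on $[0,1]^k$.

Interpolate $E$ in each variable at $0,\frac12,1$. The basis polynomials are $(1-z)(1-2z)$, $4z(1-z)$ and $z(2z-1)$. For $|z|\le\tau$ their moduli sum to at most $1+8\tau+8\tau^2\le1+9\tau$. As $\tau\le1/20$, we get
$$\mathfrak m(\Delta_{v_0v_{r+1}})\le\tau^2(1+9\tau)^k\zeta\le\tau^2e^{9/5}\zeta\le\zeta .$$
Together with (3) and (4) this proves the lemma. □

A partition $B_1,\dots,B_k$ divides the ports into the blocks $B_j\cup\{j'\}$. We say that an interaction is *cut* if it is not contained in a block.

**Lemma 8** *(Cut Lemma) Let $\omega\le1$. Suppose that, for each $j$, the cut interactions contained in $\{1,\dots,k,j'\}$ have total strength at most $\omega$. Then the step $M'$ of (1) satisfies, for every $x$,*
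$$\|M(x,\cdot)-M'(x,\cdot)\|\le\zeta+(4k+2)\omega .$$

**Proof:** Fix $x$, $j$ and a function $f:X_j\to[-1,1]$. Use the point mass at $x_i$ as the probe at input $i$, use $f$ at output $j'$, and set the variables of the other outputs to zero. Let $Z$ be the resulting polynomial. For each block, set the variables outside the block to zero in $Z$, and let $Z'$ be the product of these $k$ polynomials. Then $Z'$ is multiaffine, and $|Z'|\le1$ whenever all variables are $0$ or $1$. Moreover
$$Z(1,\dots,1)=\langle M^j(x,\cdot),f\rangle,\qquad Z'(1,\dots,1)=\langle M'^j(x,\cdot),f\rangle .$$

Work modulo the squares of the variables. The logarithm of $Z'$ consists of those terms of $\log Z$ that lie within a block, so
$$Z\equiv Z'\exp\Big(\sum_{A\text{ cut}}\kappa_Az_A\Big)\equiv Z'\Big(1+\sum_{D\ne\emptyset}c_Dz_D\Big),\qquad\sum_{D\neq\emptyset}|c_D|\le e^\omega-1\le2\omega .$$
Let $Z'_D$ be $Z'$ with the variables in $D$ set to zero. Then $z_DZ'\equiv z_DZ'_D$, and hence
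$$Z-Z'\equiv\sum_{D\ne\emptyset}c_D\,z_D\,Z'_D .$$
Both sides are multiaffine, so they are equal as polynomials.

Evaluating at $(1,\dots,1)$ and maximizing over $f$ gives $\|M^j(x,\cdot)-M'^j(x,\cdot)\|\le2\omega$ for every $j$. The row $M'(x,\cdot)$ is fixed by $\mathsf S$. By lemma 4 it is within $(4k+2)\omega$ of $\mathsf S(M(x,\cdot))$, which by (2) is within $\zeta$ of $M(x,\cdot)$. □

**Lemma 9** *There is a decomposable step $M'$ with $\|M(x,\cdot)-M'(x,\cdot)\|\le2^{15}N^5\zeta^{1/(k+1)}$ for every $x$.*

**Proof:** Put $\delta=(90N^2)^2\zeta^{1/(k+1)}$. If $\delta>1$ the zero step will do, so assume $\delta\le1$. Call an interaction *strong* if $s(A)>\delta N^{-|A|}$. A chain of strong interactions would have
$$\prod_ts(A_t)>\delta^{k+1}N^{-2k-2}=(90N)^{2k+2}\zeta ,$$
so by lemma 7 there is no such chain.

We claim that no connected component of the hypergraph of strong interactions contains two outputs. Otherwise take a shortest sequence $A_0,\dots,A_r$ of strong interactions in which consecutive sets meet and the two end sets contain different outputs. By minimality, nonconsecutive sets are disjoint and no intermediate set contains an output. Choosing $v_t\in A_{t-1}\cap A_t$ for $1\le t\le r$ makes the sequence a chain, which is a contradiction.

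Let $B_j$ consist of the inputs in the component of $j'$, and add all remaining inputs to $B_1$. No strong interaction is cut. The total strength considered in lemma 8 is therefore at most
$$\delta\sum_{n\ge2}\binom{k+1}{n}N^{-n}\le(e-2)\delta\le\delta .$$
Since $\zeta\le\delta$, lemma 8 bounds the error by $(4k+3)\delta\le4N\delta\le2^{15}N^5\zeta^{1/(k+1)}$. □

We can now prove theorem 2. Apply lemma 9 to each nonzero step $M_{a,o}$ divided by its largest row sum $\lambda_{a,o}$. Assumption (2) holds with $\zeta=\epsilon$, and also with $\zeta=\bar\epsilon/\lambda_{a,o}$. After multiplying back by $\lambda_{a,o}\le1$, the two choices give row errors of at most
$$2^{15}N^5\lambda_{a,o}\,\epsilon^{1/(k+1)}\qquad\text{and}\qquad2^{15}N^5\,\bar\epsilon^{\,1/(k+1)} .$$
Summing over $o$ and using lemma 1 gives both upper bounds on $d$. When $\epsilon=0$ the errors vanish, so every step is decomposable.

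For the lower bound on $d$, take any exact model $M'$ and any product belief state $\phi$. Put $m=\phi M_{a,o}$ and $m'=\phi M'_{a,o}$. Since $\mathsf S(m')=m'$, lemma 4 gives $\|m-\mathsf S(m)\|\le(2k+2)\|m-m'\|$. The sum of $\|m-m'\|$ over $o$ is at most the distance between the models. This completes the proof of theorem 2.

Long chains require observations that couple old classes, and they matter only when some of those classes are nearly forgotten. Without either feature the exponent improves. For $0<\alpha\le1$, say that a nonzero step *$\alpha$-remembers* class $i$ if some state $x$ with $\ell(x)>0$, differing from the anchor only in class $i$, satisfies
$$\frac{\ell(x)}{\lambda}\left\|\frac{M^i(x,\cdot)}{\ell(x)}-\frac{M^i(x^*,\cdot)}{\lambda}\right\|\ge\alpha .$$

**Corollary 10** *There is a constant $C'_k$, depending only on $k$, with the following properties.*

*(a) If there is only one observation, then $d\le C'_k\sqrt\epsilon$.*

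*(b) If every nonzero step $\alpha$-remembers every class, then $d\le C'_k\Lambda\epsilon/\alpha^2$.*

**Proof:** In case (a) we have $\ell\equiv1$, so every interaction consisting only of inputs has strength zero. A chain of strong interactions must then have $r=1$. The proof of lemma 9 goes through with $\delta=(90N^2)^{k+1}\sqrt\zeta$.

In case (b), normalize a step so that $\lambda=1$. If $x$ differs from $x^*$ only in class $i$, then probing with the point mass at $x_i$ and with $f$ gives $\kappa_{\{i,i'\}}=\langle M^i(x,\cdot)-\ell(x)M^i(x^*,\cdot),f\rangle$. So $s(\{i,i'\})\ge\alpha$ for all $i$. Take $B_j=\{j\}$. Every cut interaction $A$ extends to a chain by adding one or two interactions $\{i,i'\}$. Lemma 7 then gives $s(A)\le(90N)^{2k+2}\epsilon/\alpha^2$. Apply lemma 8 with $\omega$ equal to $2^{k+1}$ times this bound, or use the zero step if that number exceeds one.

In both cases lemma 1 finishes the proof. □

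## 6 Sharpness

Both parts of theorem 3 use chains in which every link is expensive to remove and yet little correlation passes from end to end. We begin with what the two constructions share.

It is convenient to describe steps $M_o(x,y)$, for a single action, whose rows and columns are indexed by different products $\prod X_i$ and $\prod Y_j$. We take $Y_1=Y_2=\{-1,1\}$ and let the other $Y_j$ be singletons. The steps will have total mass at most one in each row. Any remaining mass goes to one further observation and a fixed $y$, and causes no simplification error.

Such a family is realized by a POMDP as follows. Let class $j$ take values in $X_j\times Y_j$, and let class 1 also store an observation. From a state whose $X$-part is $x$, draw $(o,y)$ with probability $M_o(x,y)$. Store $o$ and $y$, set the $X$-part to a fixed value, and emit the stored observation. The simplification error is unchanged. Actions that load arbitrary states may be added to make every state reachable, and they do not affect the argument.

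By theorem 2, the steps of an exact model for this POMDP are decomposable. Fix the unused components of their row index and sum over the extra components of their column index. These operations preserve decomposability and do not increase the distance. It therefore suffices to bound
$$\max_x\sum_{o,y}|M_o(x,y)-M'_o(x,y)| \tag{5}$$
from below for all decomposable steps $M'_o$.

A decomposable step is a function of output $1'$ and the inputs in $B_1$, multiplied by a function of the other ports. So in any list of ports running from $1'$ to $2'$, some adjacent pair lies on opposite sides of this factorization. We call such a pair *separated*. If each port of a separated pair ranges over two values and the other ports are fixed, then $M'_o$ gives a $2\times2$ matrix of rank at most one. Suppose the corresponding matrix of $M_o$ has least singular value $\varsigma$. Then the difference has Frobenius norm at least $\varsigma$. In particular the four absolute errors sum to at least $\varsigma$, and one of them is at least $\varsigma/2$.

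For a distribution on two signs $y_1,y_2$, the distance to the product of the marginals is $|\mathrm{Cov}(y_1,y_2)|$. We bound this using Birkhoff's contraction coefficient [2], which for a positive $2\times2$ matrix is
$$\rho(W)=\frac{|\det W|}{\left(\sqrt{W_{++}W_{--}}+\sqrt{W_{+-}W_{-+}}\right)^2}.$$
The following standard estimate is proved in the appendix.

**Lemma 11** *Let the signs $\sigma_0,\dots,\sigma_n$ have law proportional to $\prod_{t=1}^nW_t(\sigma_{t-1},\sigma_t)\prod_{t=1}^{n-1}\phi_t(\sigma_t)$, where the $W_t$ are positive and the $\phi_t$ are probability distributions. Then $|\mathrm{Cov}(\sigma_0,\sigma_n)|\le\prod_t\rho(W_t)$.*

**Lemma 12** *For $1\le r\le k$ and $0<\theta\le1/2$ there is a POMDP on $k$ classes with two observations for which $\epsilon\le\theta^{r+1}$ and $d\ge\theta/24$. When $r=1$, one observation suffices.*

**Proof:** Let the first $r$ inputs be signs $\sigma_1,\dots,\sigma_r$ and let the others be singletons. Put $\sigma_0=y_1$ and $\sigma_{r+1}=y_2$, and define
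$$M_1(x,y)=\frac1{4(1+\theta)^{r-1}}\prod_{t=0}^r(1+\theta\sigma_t\sigma_{t+1}).$$
The row sums are at most one, and they equal one when $r=1$. The matrix $1+\theta\sigma\sigma'$ has $\rho=\theta$, so lemma 11 gives $\epsilon\le\theta^{r+1}$.

A decomposable $M'_1$ separates some pair $\sigma_t,\sigma_{t+1}$. Set all other signs to $1$ and let $\nu=(1-\theta)/(1+\theta)$. The resulting matrix of $M_1$ is
$$\frac{(1+\theta)^2}4\begin{pmatrix}1&0\\0&\nu_1\end{pmatrix}\begin{pmatrix}1&\nu\\\nu&1\end{pmatrix}\begin{pmatrix}1&0\\0&\nu_2\end{pmatrix},\qquad\nu_1,\nu_2\in\{\nu,1\}.$$
Its least singular value is at least
$$\frac{(1+\theta)^2}4\,\nu^2(1-\nu)=\frac{\theta(1-\theta)^2}{2(1+\theta)}\ge\frac\theta{12}.$$
Hence (5) is at least $\theta/24$. □

Taking $r=k$ and $\theta=\epsilon_0^{1/(k+1)}/2$ proves theorem 3(a). Taking $r=1$ shows that the square root in corollary 10(a) is also optimal.

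The second construction uses states that are unlikely to produce any one observation but can produce many. Interactions confined to such states transmit very little correlation, while the cost of removing them accumulates over the observations.

**Lemma 13** *Let $k=3n-1$ and let $p\ge2n$ be prime. There is a POMDP on $k$ classes with $p^2+1$ observations for which $\epsilon\le(16p^2)^{-n}$ and $d\ge1/(48n)$.*

**Proof:** Consider the lines of the plane $\mathbb F_p^2$ whose slopes are $1,\dots,2n$. There are $2n$ inputs $u_c=(L_c,\xi_c)$, each consisting of such a line and a sign. The other $n-1$ inputs are signs $\sigma_1,\dots,\sigma_{n-1}$. Put $\sigma_0=y_1$ and $\sigma_n=y_2$. For $1\le t\le n$ let
$$\psi_t=\begin{cases}(1+\sigma_{t-1}\xi_{2t-1}/2)/p&\text{if }L_{2t-1}\text{ and }L_{2t}\text{ both have slope }2t-1,\\(1+\xi_{2t}\sigma_t/2)/p&\text{if }L_{2t-1}\text{ and }L_{2t}\text{ both have slope }2t,\\1&\text{otherwise.}\end{cases}$$
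For each point $o$ of the plane define
$$M_o(x,y)=\tfrac16\,\mathbf 1[o\in L_1\cap\dots\cap L_{2n}]\prod_{t=1}^n\psi_t .$$
All $\psi_t$ lie in $(0,1]$. If the lines are not all equal, at most one point $o$ is possible. If they are all equal, $p$ points are possible and one of the $\psi_t$ is at most $3/(2p)$. There are four values of $y$, so in both cases the total mass of a row is at most one.

We first bound $\epsilon$. Fix a product belief state and a point $o$ of positive probability. Summing out $u_{2t-1}$ and $u_{2t}$ for each $t$ leaves a law of the form in lemma 11, with positive matrices
$$W_t(\sigma,\sigma')=g_0+g_1\sigma+g_2\sigma'.$$
Let $\alpha$ and $\beta$ be the prior probabilities that $L_{2t-1}$ is the line through $o$ of slope $2t-1$ and of slope $2t$ respectively. Let $\alpha'$ and $\beta'$ be the same probabilities for $L_{2t}$. Then $|g_1|\le\alpha\alpha'/(2p)$ and $|g_2|\le\beta\beta'/(2p)$, so
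$$|\det W_t|=4|g_1g_2|\le\alpha\alpha'\beta\beta'/p^2 .$$
Every entry of $W_t$ is at least $\alpha\beta'+\beta\alpha'\ge2\sqrt{\alpha\alpha'\beta\beta'}$. Hence $\rho(W_t)\le1/(16p^2)$, and lemma 11 gives the bound on $\epsilon$.

Now let the $M'_o$ be decomposable. Each of them separates an adjacent pair in the list
$$\sigma_0,\ u_1,\ u_2,\ \sigma_1,\ u_3,\ u_4,\ \sigma_2,\ \dots,\ u_{2n},\ \sigma_n .$$

Suppose first that some $M'_o$ separates $u_{2t-1}$ from $u_{2t}$. Set every $\sigma$ to $1$ and every $\xi$ to $-1$. For each $t'\ne t$ let $L_{2t'-1}$ and $L_{2t'}$ be two different lines through $o$. Let $L_{2t-1}$ and $L_{2t}$ each range over the lines through $o$ of slopes $2t-1$ and $2t$. The matrix of $M_o$ is
$$\frac16\begin{pmatrix}1/(2p)&1\\1&1/(2p)\end{pmatrix}.$$
Its least singular value is at least $1/8$, so (5) is at least $1/16$.

Otherwise each $M'_o$ separates some $u_c$ from the sign $\sigma$ adjacent to it in the list. Some $c$ occurs for at least $p^2/(2n)$ points. The $p$ lines of slope $c$ partition the plane, so one of them contains at least $p/(2n)$ of these points. Set all $2n$ lines equal to that line, and fix all signs except $\xi_c$ and $\sigma$. For each of these points $o$ the matrix of $M_o$ is $(1+\xi_c\sigma/2)/(6p)$, whose least singular value is $1/(6p)$. The errors thus sum to at least $1/(12n)$. They occur in at most four rows $x$, so (5) is at least $1/(48n)$. □

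Since $16p^2\ge p^2+1$ and $n=(k+1)/3$, letting $p$ grow proves theorem 3(b).

## 7 Conclusion and Future Work

For a bounded number of classes and bounded leakage, product-of-marginals simplification is uniformly accurate only near models in which it is exact. Its error can be as small as the $(k+1)$-st power of the distance to such a model, and up to constants no smaller. With large and informative observation sets the situation is different. There, simplification can be arbitrarily accurate on POMDPs that stay far from every exact model.

Two quantitative questions remain open. The best power of $\Lambda$ in theorem 2 lies between $1/3$ and $1$, and we do not know whether $C_k$ can be replaced by an absolute constant. Our argument also uses accuracy at all product belief states, as the hypothesis of [10] provides. It would be useful to know what structure remains when accuracy is required only at the belief states that a policy can reach.

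## A Proofs of Lemmas 4 and 11

**Proof of lemma 4:** The masses of $m$ and $m'$ differ by at most $h$. This settles the case in which one of them is zero. Otherwise put $u^j=m^j/|m|$ and $u'^j=m'^j/|m'|$. Then
$$|m|\,\|u^j-u'^j\|\le\|m^j-m'^j\|+\big||m|-|m'|\big|\le2h .$$
Replacing the factors of the product one at a time gives
$$\|\mathsf S(m)-\mathsf S(m')\|\le\big||m|-|m'|\big|+|m|\sum_j\|u^j-u'^j\|\le(2k+1)h .\qquad\square$$

**Proof of lemma 11:** The signs form a Markov chain. Its $t$-th transition probability is proportional to $W(\sigma,\sigma')h(\sigma')$, where $W=W_t$ and $h$ is a nonzero nonnegative vector. The conditional mean of $\sigma_t$ is an affine function of $\sigma_{t-1}$ with slope
$$P(+|+)-P(+|-)=\frac{h_+h_-\det W}{(W_{++}h_++W_{+-}h_-)(W_{--}h_-+W_{-+}h_+)} .$$
By the Cauchy–Schwarz inequality the denominator is at least $h_+h_-\left(\sqrt{W_{++}W_{--}}+\sqrt{W_{+-}W_{-+}}\right)^2$. So the slope has modulus at most $\rho(W_t)$. The covariance of $\sigma_0$ and $\sigma_n$ is the product of the $n$ slopes and the variance of $\sigma_0$, and that variance is at most one. □
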